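# The State Cost of a Hard Probe Cap: Exponent 3/2 versus Exponent 1 in One-Bit Noisy Random Access

Claude

*Autonomous unpublished manuscript*

Classification: research note with asymptotic lower bounds and constructions. All results concern one terminal bit, independent fair mechanism bits, and a fixed noise level common to all ports.

## Abstract

A controller probes $d$ independent fair bits through a binary symmetric channel with fixed crossover $p\in(0,1/2)$. It retains one bit and uses it to predict a uniformly chosen coordinate, with risk $1/2-A/(2d)$. We count all $S$ states of the controller, including its clock, and let $d$ grow.

If the controller must stop itself within $\lambda d$ adaptive probes, then $\Theta(d^{3/2})$ states are necessary and sufficient to come within a small enough fixed fraction of the best advantage $A$ for that cap. Under any hard cap, however large, $A=O(\sqrt{S/\log S})$.

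Bounding only the mean number of probes changes the exponent. Then $4d$ states and $O(d)$ probes attain any fixed fraction below one of the unconstrained optimum. For small $\lambda$, a controller with $O(d)$ states and mean budget $\lambda d$ beats every policy with hard cap $\lambda d$.

With no budget, the optimal advantage is asymptotic to $\sqrt{2\min(S,d)/\pi}$. For large $S\le d$, this is at least $\sqrt2-o(1)$ times what a noiseless sensor permits.

## 1 The question and the earlier baseline

The source note [17] compiles sampling policies into arrays of nodes by tagging each state with its time step. Its witnesses have three ports and at most nineteen states. It leaves open the optimal cost of an internal clock and a frontier that scales with dimension [17, Sections 10–12].

This note determines how far such implementations can be improved. Near the optimal risk for a linear hard cap, a clocked counter has the best possible order of size. Under a mean budget, a controller with cycles can be smaller by a factor of order $\sqrt d$.

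Majority is the optimal one-bit code [1], so the closest lower bounds concern majority in small memory. Braverman, Garg and Woodruff [4] prove that approximating it in one pass takes $\Omega(\log d)$ bits, and [3] extends this to a constant number of passes. Braverman, Garg and Zamir [5] show that detecting a bias $d^{-c}$ in $d$ independent tosses requires polynomial width when $c>1/3$, but not when $c<1/3$. The cube root in Lemma 3.1 corresponds to their threshold. These results prescribe the reading order. Here the controller may choose and revisit ports adaptively.

Exact majority requires branching programs of size $\Omega(d\log d/\log\log d)$ [2]. Computing it with bounded error on every input takes $\Theta(d\log d)$ noisy probes [8]. Neither bound applies to our average-case loss, for which $O(d)$ probes suffice.

Several tools are borrowed. The pairwise-distance potential in Lemma 3.1 adapts one used for regular branching programs [6]. Bounding a likelihood ratio through the number of repeated readings is standard in noisy computation [13]. The chain in Section 5 draws on finite-memory testing [11], on Freivalds's exponential-time comparison of counts [9], and on the potential of a random walk in random environment [14]. Fair coins come from von Neumann's procedure [12], and the stopping tests are Wald's [18]. To my knowledge, the lower bounds with adaptive rereading and the constructions with simultaneously linear states and probes are new.

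## 2 Machine contract and probe budgets

The mechanism $\Theta$ is uniform on $\{-1,1\}^d$. A probe of port $j$ returns $\Theta_j$, flipped with probability $p$ independently of everything else. Unless stated otherwise, $0<p<1/2$ is fixed. Put

$$a=1-2p,\qquad \rho=\frac{1-p}{p},\qquad \Sigma=\sum_{j=1}^d\Theta_j .$$

The letter $C$ denotes constants depending only on $p$. Constants in $O(\cdot)$ may also depend on other parameters declared fixed.

A *controller* is the node array of [17, Section 11.4]. It has $S$ nodes, one of which is the start. Two terminal nodes give the output $f=\pm1$. Every other node names a port and a successor for each reading. There is no other memory, clock, stop signal or random source. For every mechanism, the controller must halt with probability one. Unreachable nodes are deleted.

| Budget | Requirement |
|---|---|
| Hard cap $N$ | Every run makes at most $N$ probes. |
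| Fixed allocation $N$ | Every run reads port $j$ at most $n_j$ times, where $\sum_jn_j\le N$. The order may be adaptive. |
| Mean budget $N$ | The expected number of probes, over mechanism and noise, is at most $N$. |

*Table 1: Three ways to limit sampling.*

Every finite sequence of readings has positive probability. A controller with a hard cap is therefore acyclic.

The best decoder errs at coordinate $j$ with probability $(1-|\mathbb E f\Theta_j|)/2$. Its risk is

$$\frac12-\frac{A}{2d},\qquad A=\sum_j|\mathbb E f\Theta_j|.$$

We call $A$ the *advantage*. Exchanging the successors at every node that reads port $j$ negates $\mathbb E f\Theta_j$ and preserves all costs. When bounding $A$ from above we may thus assume $A=\mathbb E f\Sigma$. At most $n=\min(S,d)$ ports occur in the array, so

$$A\le \mathbb E|\Theta_1+\dots+\Theta_n|=(1+o(1))\sqrt{2n/\pi}. \tag{1}$$

Let $z_j$ be the sum of the readings of port $j$. Under any adaptive policy the posterior is a product, with coordinate means

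$$m_j=\mu(z_j),\qquad \mu(z)=\frac{\rho^z-1}{\rho^z+1}.$$

The sum $M=\sum_jm_j$ is a martingale along the transcript, and at termination $\mathbb E f\Sigma=\mathbb E fM$.

## 3 A cube-root bound on sensitivity to noise

Write $J_t$ for the port chosen at step $t$ and $Y_t$ for its reading.

**Lemma 3.1 (Noise covariance).** *Let $0<p\le1/2$, and let an acyclic controller have $S$ nodes. Suppose each weight $w_t\in[-1,1]$ is determined by $\Theta$ and the readings before step $t$. Then*

$$\Big|\mathbb E\Big[f\sum_t w_t\,(Y_t-a\Theta_{J_t})\Big]\Big|\le S^{1/3}.$$

*Proof.* Condition on $\Theta$. Let $r_v$ be the probability of visiting node $v$, and let $\varphi(v)$ be the expected output from $v$. If $v$ has successors $v^\pm$, put $\Delta_v=(\varphi(v^+)-\varphi(v^-))/2$.

Along the run, $\varphi$ is a martingale ending at $f$. Its increment at $v$ is $\Delta_v(Y_t-a\Theta_{J_t})$, and each reading has variance $\nu=1-a^2$. By orthogonality of increments, the expectation in the lemma is at most $\nu\sum_vr_v|\Delta_v|$ in absolute value. Orthogonality also gives

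$$\nu\sum_v r_v\Delta_v^2\le1. \tag{2}$$

Now place two independent tokens at the start. Process the nonterminal nodes in topological order, moving a token when its current node is processed. The absolute difference of the tokens' $\varphi$-values is a submartingale. It starts at zero and has final expectation at most one.

Both tokens are at $v$ when it is processed with probability $r_v^2$. Their readings then differ with probability $\nu/2$, in which case the difference rises from zero to $2|\Delta_v|$. Therefore

$$\nu\sum_v r_v^2|\Delta_v|\le1. \tag{3}$$

Cauchy–Schwarz applied to (2) and (3) gives $\sum_v(r_v|\Delta_v|)^{3/2}\le1/\nu$. Hölder's inequality then gives $\nu\sum_vr_v|\Delta_v|\le(\nu S)^{1/3}$. ∎

## 4 State costs under a hard cap

### 4.1 Arbitrary caps and fixed allocations

**Theorem 4.1 (Every hard cap costs a logarithm).** *Let a controller have a hard cap of any size, and let $d_k$ count the ports that some run reads more than $k$ times. For every integer $k\ge1$,*

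$$A\le\rho^kS^{1/3}+\sqrt{d_k}. \tag{4}$$

*Consequently*

$$\boxed{A\le C\sqrt{S/\log S}.}$$

*For fixed $c,\lambda>0$, advantage $c\sqrt d$ requires $\Omega(d\log d)$ states under any hard cap, and $\Omega(d^{3/2})$ states under a fixed allocation $\lambda d$.*

*Proof.* Flipping $\Theta_j$ multiplies the probability of a transcript by $\Lambda_j=\rho^{-\Theta_jz_j}$. Hence $\mathbb E f\Theta_j\Lambda_j=-\mathbb E f\Theta_j$, and

$$\mathbb E f\Theta_j=\mathbb E\big[f\cdot\tfrac12\Theta_j(1-\Lambda_j)\big].$$

Checking both values of $\Theta_jY$ gives $1-\rho^{-\Theta_jY}=2a(\Theta_jY-a)/(1-a^2)$. Let $\Lambda_{j,t-1}$ be the ratio just before step $t$. Telescoping yields

$$\tfrac12\Theta_j(1-\Lambda_j)=\sum_{t:J_t=j}\frac{a\,\Lambda_{j,t-1}}{1-a^2}\,(Y_t-a\Theta_j).$$

If port $j$ is never read more than $k$ times, then $\Lambda_{j,t-1}\le\rho^{k-1}$. Also $a/(1-a^2)\le\rho$. Apply Lemma 3.1 to all such ports together. Their total contribution is at most $\rho^kS^{1/3}$. The other ports contribute at most $\sqrt{d_k}$ by Cauchy–Schwarz. This proves (4).

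An acyclic run repeats no node, so $d_k\le S/k$. Taking $k=\lceil\log S/(7\log\rho)\rceil$ gives the boxed bound. Under a fixed allocation, $d_k\le\lambda d/k$, and we take $k=\lceil4\lambda/c^2\rceil$. ∎

For unrestricted caps, the bound is tight up to a polylogarithmic factor. Majority has noiseless branching programs of size $O(d\log^3d)$ [15]. Replacing each node by a vote among $O(\log d)$ readings gives $O(d\log^5d)$ states and asymptotically optimal advantage.

### 4.2 Linear caps with unrestricted adaptation

Under a total cap, every port may be read heavily on some run, so (4) no longer gives a polynomial separation. The next proof shows that a nearly optimal output must correlate with the noise in the first readings. Lemma 3.1 makes that correlation expensive.

Put $\tau(z)=z\mu(z)/a$. One more reading $Y$ of port $j$ satisfies

$$\mathbb E[(z_j+Y)\Theta_j\mid\text{past}]=z_j\mu(z_j)+a.$$

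Thus $\sum_j\tau(z_j)$ minus the number of probes is a martingale with bounded increments. In particular, reading one port until $|z|=k$ takes $\tau(k)$ probes on average.

Let $\omega(\lambda)$ be the least concave majorant on $[0,\infty)$ of the points $(\tau(k),\mu(k)^2)$, $k=0,1,\ldots$. It is nondecreasing and lies in $(0,1]$ for $\lambda>0$. We have $\mu(k)\le ak$, with equality at $k=0,1$, so

$$\omega(\lambda)=a^2\lambda\qquad(0\le\lambda\le1). \tag{5}$$

Write $\langle X\rangle$ for the sum of the conditional variances of a martingale's increments. We use the following central limit theorem [10, Corollary 3.1]. If martingales starting at zero have uniformly bounded increments and $\langle X\rangle/d\to s$ in probability, for a constant $s$, then $X/\sqrt d$ converges in law to $\mathcal N(0,s)$.

**Lemma 4.2 (Variance bound).** *Let martingales starting at zero have $O(d)$ uniformly bounded increments. If $\mathbb E(\langle X\rangle-sd)^+=o(d)$ for a fixed $s>0$, then $\mathbb E|X|\le\sqrt{2sd/\pi}+o(\sqrt d)$.*

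*Proof.* Stop just before the step that would take $\langle X\rangle$ above $sd$. The discarded part has second moment $o(d)$. Append independent fair signs until the variation lies in $(sd-1,sd]$. This cannot decrease the expected absolute value. The central limit theorem applies to the result, and bounded second moments give convergence of the normalized first absolute moment. ∎

**Theorem 4.3 (The exponent 3/2).** *Fix $\lambda>0$, write $\omega=\omega(\lambda)$, and impose a hard cap $\lambda d$.*

*(a) The best advantage with unlimited states is $(1+o(1))\sqrt{2\omega d/\pi}$. For every fixed $\varepsilon>0$, a fraction $1-\varepsilon$ of it is attainable with $O(d^{3/2})$ states.*

*(b) There is $\delta=\delta(p,\lambda)>0$ such that every controller satisfies*

$$\boxed{A\le\sqrt{2(\omega-\delta^2)d/\pi}+\delta S^{1/3}+o(\sqrt d).}$$

*Hence, for fixed $0<\varepsilon<\delta^2/2$, the least number of states attaining a fraction $1-\varepsilon$ of the optimum for this cap is $\Theta(d^{3/2})$.*

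*Proof.* Put $Z=\sum_jm_j^2$. A supporting line at $\lambda$ gives $\mu(z)^2\le\omega+\gamma(\tau(z)-\lambda)$ for all integers $z$, with $\gamma\ge0$. Sum this over ports and use the cap and the martingale for $\tau$. Also, $Z-\langle M\rangle$ is a martingale with bounded increments. At termination we therefore have

$$Z\le\omega d+\xi_1,\qquad \langle M\rangle=Z+\xi_2,\qquad \mathbb E|\xi_i|=O(\sqrt d). \tag{6}$$

Lemma 4.2 gives $A\le\mathbb E|M|\le\sqrt{2\omega d/\pi}+o(\sqrt d)$.

*Part (b).* Let $R$ be the number of ports read, so that $Z\le R\le d$. Let $F$ be the sum of their first readings. A first reading is fair given the earlier transcript. Thus $F$ is a martingale with $\langle F\rangle=R$ and $\langle M,F\rangle=aR$.

Apply Lemma 3.1 with weight one on first readings and zero elsewhere. Conditioning on the transcript gives

$$|\mathbb E f(F-aM)|\le S^{1/3}.$$

For $X=M-\delta(F-aM)$, it follows that

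$$A\le\mathbb E|X|+\delta S^{1/3}. \tag{7}$$

Expanding the variation and using $Z\le R\le d$ gives

$$\begin{aligned}\langle X\rangle&=(1+a\delta)^2\langle M\rangle-2a\delta(1+a\delta)R+\delta^2R\\&\le Z-2a\delta(R-Z)+\delta^2d+(1+a\delta)^2\xi_2.\end{aligned} \tag{8}$$

Choose

$$k=\lceil4\lambda/\omega\rceil,\qquad \eta=\tfrac14\omega\,(1-\mu(k)^2),\qquad\delta=a\eta .$$

At most $\omega d/4$ ports are read more than $k$ times in a run. If $Z\ge\omega d/2$, then at least $\omega d/4$ ports have been read between one and $k$ times. Each contributes at least $1-\mu(k)^2$ to $R-Z$. So $R-Z\ge\eta d$, and the first three terms of the bound (8) sum to at most $Z-\delta^2d$.

If instead $Z<\omega d/2$, those terms sum to at most $(\omega/2+\delta^2)d\le(\omega-\delta^2)d$. Together with (6), the two cases give

$$\mathbb E\big(\langle X\rangle-(\omega-\delta^2)d\big)^+=O(\sqrt d).$$

Lemma 4.2 and (7) prove (b).

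*Construction for (a).* Fix a small $\varepsilon'>0$. By the definition of $\omega$, there are thresholds $k_1,\dots,k_\ell$ for which the average of $\tau(k_i)$ is below $\lambda$ and the average of $\mu(k_i)^2$ exceeds $(1-\varepsilon')\omega$. Repeating the list makes $\ell$ as large a constant as needed.

Form $\lfloor d/\ell\rfloor$ blocks of $\ell$ ports. In each block, read the $i$th port until $|z|=k_i$, abandoning the block after $\lfloor\lambda\ell\rfloor$ probes. For large $\ell$, the law of large numbers makes the abandonment probability at most $\varepsilon'$. The block scores $\sum m_j$ are then independent, identically distributed, symmetric and bounded, with variance at least $(1-\varepsilon')^2\omega\ell$. Their total satisfies

$$\mathbb E|M|\ge(1-\varepsilon'-o(1))\sqrt{2\omega d/\pi}.$$

Round each score toward zero and add it to an integer counter. Output the counter's sign at the end, or as soon as it leaves $[-H\sqrt d,H\sqrt d]$.

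The rounding errors are independent and centered, so they cost at most $2\sqrt{d/\ell}$ in advantage. Kolmogorov's inequality bounds the overflow probability by $4/H^2$, which costs at most $4\sqrt d/H$. Take $\varepsilon'$ small and $\ell,H$ large. A state consists of the block index, the counter and the readings within the current block. There are $O(d^{3/2})$ such states. ∎

## 5 A sharp frontier when cycles are allowed

Three nodes implement an exactly fair *coin*. Read any port twice, repeat if the readings agree, and otherwise return the first reading. The expected cost is $1/(p(1-p))$ probes for every mechanism.

A *module* is a controller whose two terminals are used as exits. Its *response* $g=\mathbb E[f\mid\Theta]$ and its conditional expected cost $T$ must depend only on a set of private ports. We also require the law of $g$ to be symmetric. Copies of a module have disjoint private ports.

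A *chain* has sites $0,\dots,K+1$, where $K=2k-1$, and starts at site $k$. Site $i\in\{1,\dots,K\}$ calls a module with response $x_i$ and moves right or left according to its output. Each end site tosses coins until it sees a tail or $s$ heads. A tail returns the walk to the adjacent site. After $s$ heads, the chain outputs $-1$ at the left end and $+1$ at the right end. When $s=0$, the ends are terminals.

Define

$$V_i=\sum_{l=1}^i\ln\frac{1+x_l}{1-x_l},\qquad\zeta=\max_{0\le i\le K}|V_i|,\qquad\kappa=2^s-1.$$

Given $\Theta$, this is the walk on a path with successive resistances $\kappa,e^{-V_0},\dots,e^{-V_K},\kappa e^{-V_K}$. The gambler's-ruin formula [7] gives

$$\mathbb P(f=1\mid\Theta)=\frac{\kappa+\sum_{i<k}e^{-V_i}}{\kappa+\sum_{i\le K}e^{-V_i}+\kappa e^{-V_K}}. \tag{9}$$

For $s\ge1$, this implies

$$\Big|\mathbb P(f=1\mid\Theta)-\frac1{1+e^{-V_K}}\Big|\le\frac{(K+1)e^\zeta}{\kappa}. \tag{10}$$

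**Theorem 5.1 (One state per port).** *With no probe budget, the best advantage using at most $S$ states is*

$$(1+o(1))\sqrt{2\min(S,d)/\pi}\qquad\text{as }\min(S,d)\to\infty.$$

*Proof.* The upper bound is (1). For the construction, let site $i$ be a single node reading port $i$, and take $s=\lceil K^{2/3}\rceil$. The chain has $K+6s+2$ nodes, so we may take $K\sim\min(S,d)$.

Now $V_i=(\Theta_1+\dots+\Theta_i)\ln\rho$. With probability tending to one, $\zeta\le K^{3/5}$ and $|V_K|\ge K^{1/4}$. By (10), the output equals the majority of these $K$ bits with probability $1-o(1)$. By Cauchy–Schwarz, disagreement costs $o(\sqrt K)$ in advantage. ∎

**Proposition 5.2 (A noiseless sensor does worse).** *If $p=0$, every controller, with or without cycles, has $A\le(1+o(1))\sqrt{S/\pi}$ as $S\to\infty$.*

*Proof.* At most $S/2$ ports occur at two or more nodes. As in (1), they contribute at most $(1+o(1))\sqrt{S/\pi}$. Condition on their values and bypass their nodes.

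Each remaining port occurs at most once. A simple path from the start into and around a cycle could therefore be realized by some mechanism, which contradicts halting. So the remaining controller is acyclic, and its readings are independent fair signs.

An unread bit has posterior mean zero, so the remaining ports contribute $\mathbb E[f\sum_tY_t]$. Lemma 3.1, applied with crossover $1/2$, bounds this by $S^{1/3}$. ∎

## 6 Linear states and linear mean probe count together

The chain of Theorem 5.1 is slow because its potential has wells of depth about $\sqrt K$. Letting each site sample from many ports flattens the wells, but choosing a port then costs logarithmically many coin tosses. A recursive amplifier spreads this cost over many useful readings.

### 6.1 Pools and amplification

For $m$ a power of two, a *pool* of $m$ copies of a module selects one uniformly through a tree of $m-1$ coins and runs it. Its response is the average of their responses.

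**Lemma 6.1 (Amplifier).** *Let a base module have mean cost $\bar T_0$. Let $Q\ge32$ be a power of two such that each output has probability at least $1/Q$ for every mechanism.*

*For every $h\ge0$, there is a module built from $B_h=Q^{2^h-1}$ base copies and at most $B_h-1$ coins. Each of its outputs has probability at least $Q^{-2^h}$ for every mechanism. If $\bar g$ is the average response of its base copies, its response and mean cost satisfy*

$$\|g_h-2^h\bar g\|_2\le\frac{C\,2^h}{\sqrt{QB_h}},\qquad \bar T_h\le4^h\Big(1+\frac C{\sqrt Q}\Big)(\bar T_0+C\log Q). \tag{11}$$

*Proof.* Level zero is the base module. For level $h+1$, form four pools of $m=Q^{2^h}/4$ level-$h$ modules, with responses $x_1,\dots,x_4$.

A round first calls pool 1 or pool 2, chosen by a coin. It then calls pool 3 if the result was $+1$, and pool 4 otherwise. If the two results agree, output them. Otherwise begin a new round. The counts and the lower bound on output probabilities follow by induction.

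*Response.* Put $x=(x_1+x_2)/2$, $y=x_3$, $z=x_4$, $u=\frac12\sum_ix_i$ and $\xi=\max_i|x_i|$. A round outputs $+1$ with probability $(1+x)(1+y)/4$ and $-1$ with probability $(1-x)(1-z)/4$. Call their sum $D$. Then $D\ge(1-\xi)^2/2$ and

$$g_{h+1}-u=\frac{x(y-z)-u\,(y-z+x(y+z))}{4D}.$$

The substitution $(x,y,z)\mapsto(-x,-z,-y)$ preserves the law and negates $g_{h+1}$, so the new response is symmetric.

The display gives $|g_{h+1}-u|\le16\xi^2$ when $\xi\le1/2$. The same bound holds otherwise because $|g_{h+1}-u|\le3$. Since $\mathbb E x_i^4\le3/m^2$, we obtain $\|g_{h+1}-u\|_2\le56/m$.

Let $e_h=2^{-h}\sqrt{B_h}\,\|g_h-2^h\bar g\|_2$. The errors of the $4m$ children are independent and centered, and $u$ is twice the children's average response. Hence

$$e_{h+1}\le e_h+56\cdot2^{-h}\sqrt{B_h/m}=e_h+112\cdot2^{-h}/\sqrt Q.$$

Summing from $e_0=0$ proves the first bound in (11).

*Cost.* Given $\Theta$, the expected number of calls to one child is at most $(1+\xi)/(2mD)$. This is at most $(1+10\xi)/m$ when $\xi\le1/2$. It is always at most $8m$, because $D\ge2(4m)^{-2}$.

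Resample that child's private ports to obtain $\xi'$. Then $\xi'$ has the law of $\xi$, is independent of the child's cost, and satisfies $\xi\le\xi'+2/m$. Moreover $\mathbb E\xi'\le2/\sqrt m$, and Hoeffding's inequality gives $\mathbb P(\xi'>1/4)\le8e^{-m/32}$. Each call needs at most $1+\log_2m$ selection coins. Summing over children gives

$$\bar T_{h+1}\le4\,(1+C/\sqrt m)\,(\bar T_h+C2^h\log Q).$$

Divide by $4^{h+1}$ and iterate. The terms $m^{-1/2}$ sum to at most $C/\sqrt Q$ over all levels, which proves the second bound. ∎

**Lemma 6.2 (A chain of pools).** *Fix a base module, $Q$ and $\sigma>0$. As $n\to\infty$, choose $h$ with $2^h=\Theta((\log n)^{2/3})$. Give each site of a chain a pool of $W$ level-$h$ modules. Suppose $K,W=n^{1/2+o(1)}$ and $K\,\mathbb E x_1^2\le\sigma^2$. Then, with $\Gamma(\sigma)=1+C\sigma e^{65\sigma^2}$:*

*(a) $\max_i|V_i-2(x_1+\dots+x_i)|\to0$ in $L^4$.*

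*(b) $\|\zeta\|_4\le C\sigma+o(1)$ and $\mathbb E e^{4\zeta}\le\Gamma(\sigma)+o(1)$.*

*(c) The mean cost is at most $(\Gamma(\sigma)+o(1))\,G\,(\bar T_h+C\log W)+C2^s$. Here $G=k^2$ if $s=0$, and $G\le2K(K+\kappa)$ in general.*

*Proof.* Lemma 6.1 gives $1-|x_i|\ge Q^{-2^h}=n^{-o(1)}$. Hoeffding's inequality gives $\|x_i\|_{12}=O(W^{-1/2})$. Since

$$\Big|\ln\frac{1+x}{1-x}-2x\Big|\le\frac{|x|^3}{1-x^2},$$

the norm in (a) is at most $KW^{-3/2}n^{o(1)}=o(1)$.

The increments of $V$ are independent and symmetric. Also $\mathbb E(\sum_ix_i)^4\le3\sigma^4+3K/W^2$. Part (a) and Doob's inequality give the first bound in (b).

For large $n$, we have $\cosh(8V_1)\le1+130x_1^2$ whenever $|x_1|\le W^{-1/3}$. The complementary event has probability at most $2e^{-W^{1/3}/2}$, and $\cosh(8V_1)\le n^{o(1)}$ always. Thus $\mathbb E\cosh(8V_K)\le e^{130\sigma^2}+o(1)$. Doob's $L^2$ inequality for $\cosh(4V_i)$ gives $\mathbb E e^{8\zeta}\le16e^{130\sigma^2}+o(1)$. The inequality $e^{4\zeta}\le1+4\zeta e^{4\zeta}$ and Cauchy–Schwarz complete (b).

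Given $\Theta$, the expected number of visits to site $i$ is

$$(e^{V_{i-1}}+e^{V_i})\,\frac{R_-R_+}{R_{\rm tot}}.$$

Here $R_-$ is the resistance to the left of $\min(i,k)$, $R_+$ is the resistance to the right of $\max(i,k)$, and $R_{\rm tot}$ is the total. Each of the four factors is within a factor $e^{\zeta}$ of its value at $V\equiv0$. Let $G$ be the sum of these expectations at $V\equiv0$. It satisfies the stated bounds.

Resampling one level-$h$ module changes $\zeta$ by at most $n^{o(1)}/W=o(1)$. That module's cost $T$ therefore satisfies $\mathbb E[e^{4\zeta}T]\le(\Gamma(\sigma)+o(1))\bar T_h$. Summing over modules and adding the selection coins gives the first term of (c). For $s\ge1$, the end sites receive $2^s$ visits on average, each of mean cost at most $C$. ∎

### 6.2 Approaching the unconstrained optimum

**Theorem 6.3 (Four states per port).** *Fix $\varepsilon>0$. For all large $d$, there is a controller with at most $4d$ states, mean budget $O(d)$, and*

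$$\boxed{A\ge(1-\varepsilon)\sqrt{2d/\pi}.}$$

*Proof.* Use a single reading as the base module, with response $a\Theta_j$. Let $Q,b,H$ be large constants, and take $n=d$ in Lemma 6.2. Note that $B_h=d^{o(1)}$. Choose a power of two $W$ with

$$\beta=\frac{2^h\sqrt d}{WB_h}\in[b,2b).$$

Let $K$ be the largest odd integer with $KWB_h\le d$. Then $K\sim\beta\sqrt d/2^h$, and only $o(d)$ ports are unused. Take the least $s$ with $\kappa\ge HK$.

By (11) and independence,

$$\Big\|\sum_ix_i-\frac{a\beta\,\Sigma}{\sqrt d}\Big\|_2\le\beta\Big(\frac C{\sqrt Q}+o(1)\Big).$$

Thus Lemma 6.2 applies with $\sigma=Cb$.

Fix $\eta>0$. Since $\Sigma/\sqrt d$ is asymptotically normal, part (a) lets us choose $Q$ and $b$ so that, except with probability $\eta$, the value $V_K$ has the sign of $\Sigma$ and $|V_K|\ge\ln(1/\eta)$. Part (b) then lets us choose $H$ so that the right side of (10) has mean at most $\eta$. Hence $\mathbb P(f\Sigma<0)\le3\eta$, and

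$$A\ge\mathbb E|\Sigma|-2\sqrt{3\eta d}.$$

Small $\eta$ gives the required advantage.

By part (c) and (11), the mean cost is $O(K^24^h)=O(d)$. There are at most $d$ base nodes and at most $d-K+2s$ coins. Since $s=O(\log K)$, the state count is at most $d+3(d-K+2s)+2\le4d$ for large $d$. ∎

By Theorem 4.1, a controller of this size with any hard cap attains only an $O(1/\sqrt{\log d})$ fraction of the same optimum.

### 6.3 A separation at equal budget and equal risk

The probe constant in Theorem 6.3 is large. When spare ports are available, the overhead can be made negligible.

**Theorem 6.4 (Efficient use of a mean budget).** *Fix $0<\varepsilon<1$. There is $C_\varepsilon=C_\varepsilon(p)$ such that, for all large $N$ and all $d\ge C_\varepsilon N$, some controller has at most $C_\varepsilon N$ states, mean budget $N$, and $A\ge(1-\varepsilon)a\sqrt N$.*

*Proof.* Let $L$ be a large odd constant. The base module reads distinct ports until the sum of its readings reaches $\pm L$ or $L^3$ ports have been read. It outputs the sign of the sum.

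Averaged over the mechanism, the readings form a simple random walk. So $\bar T_0\le L^2$, and Markov's inequality bounds the truncation probability by $1/L$. The base response therefore satisfies $\mathbb E g_0\Sigma\ge a(L-1)$.

Each output has probability at least $p^L$. Let $Q$ be the least power of two above $p^{-L}$, so that $\log Q=O(L)$. By (11), uniformly in $h$,

$$\alpha_h:=\mathbb E g_h\Sigma\ge2^h\big(a(L-1)-C\sqrt{L^3/Q}\big),\qquad \bar T_h\le4^hL^2(1+C/L). \tag{12}$$

Apply Lemma 6.2 with $n=N$, $s=0$ and

$$k=\Big\lfloor\frac{(1-\varepsilon/2)\sqrt N}{2^hL}\Big\rfloor .$$

For a large constant $H$, choose a power of two $W$ with $HN\le KWB_h<2HN$. Since $\|g_h\|_2\le C2^h/\sqrt{B_h}$, we may take $\sigma^2=C/H$. The chain has at most $2L^3HN$ private ports and $O(N)$ states.

Expanding (9) shows that its response is

$$\frac1{2k}\sum_{i<k}(V_{i+k}-V_i)+O(\zeta^2),$$

with an absolute implied constant. For $\zeta\le1$ this is Taylor's formula. For $\zeta>1$, both the response and the linear term are $O(\zeta)$.

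Each pool has $\mathbb E x_i\Sigma=\alpha_h$. Multiply the response by the sum of the private bits, and apply Lemma 6.2(a,b) with Cauchy–Schwarz. This gives

$$A\ge k\alpha_h-\big(C/H+o(1)\big)\sqrt{2L^3HN}.$$

Since $\log W=o(4^h)$, part (c) bounds the mean cost by

$$\big(\Gamma(\sigma)+o(1)\big)(1+C/L)(1-\varepsilon/2)^2N.$$

Choose $L$ and then $H$ large. The cost is then at most $N$, and (12) gives the stated advantage. ∎

**Corollary 6.5 (Exponent 3/2 versus exponent 1).** *Fix a sufficiently small $\lambda>0$, and then a sufficiently small $\varepsilon>0$. The least number of states needed for advantage $(1-\varepsilon)a\sqrt{2\lambda d/\pi}$ is*

$$\boxed{\Theta(d^{3/2})\ \text{ under hard cap }\lambda d,\qquad \Theta(d)\ \text{ under mean budget }\lambda d.}$$

*Moreover, for large $d$, a controller with $O(d)$ states and mean budget $\lambda d$ beats every controller with hard cap $\lambda d$.*

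*Proof.* The hard-cap statements follow from Theorem 4.3 and (5). Apply Theorem 6.4 with tolerance $1/10$ and $N=\lfloor\lambda d\rfloor$, which is possible for small $\lambda$. Since $9/10>\sqrt{2/\pi}$, this controller exceeds the hard-cap optimum. The linear lower bound is (1). ∎

## 7 Interpretation, scope, and unresolved cases

**What the cap costs.** The lower bounds price the requirement that the controller enforce its own deadline. That requirement forbids cycles, and acyclicity yields the second inequality (3). An external timer could interrupt the controller of Theorem 6.3 after $O(d)$ probes at an arbitrarily small further loss, by Markov's inequality.

**Why noise helps.** Noise lets a deterministic controller revisit a node without repeating its previous behavior forever. The chain can then use a single position both to select ports and to accumulate evidence. Proposition 5.2 concerns this deterministic model, which has no separate random source.

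**Scope.** The results are asymptotic, and their constants are not optimized. They do not settle the minimum size of the three-port witnesses in [17]. Mean budgets are averaged over the uniform prior. Unequal channels and larger terminal alphabets are not treated.

**Unresolved cases.** Under a fully adaptive linear hard cap, the exponent $3/2$ is proved only near the optimum. For an arbitrary constant fraction, the bounds are $\Omega(d\log d)$ and $O(d^{3/2})$, although Theorem 4.1 closes this gap for fixed allocations. For unrestricted hard caps, the bounds are $\Omega(d\log d)$ and $O(d\log^5d)$. This note also does not decide whether a noiseless controller with $O(d)$ states can attain advantage $\Omega(\sqrt d)$. For background on lower bounds for noiseless programs, see [16].
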